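\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm, url}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title[Arbitrary Patterns of Reinforcement Paradoxes]{Instant Runoff Voting and Arbitrary Patterns of Reinforcement Paradoxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which partitions of an electorate into two groups of precincts can produce a \emph{reinforcement paradox} under instant runoff voting (IRV), meaning that both groups elect the same candidate and this candidate loses the full election. We show that with enough candidates there is no restriction at all: every family of two-part partitions of $N$ precincts is the set of paradoxical partitions of some election. The number of candidates needed to obtain every family is
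\[N-2\log_2N-\log_2\log_2N+O(1).\]
The construction uses complete ballots and precincts of equal size, involves no ties, and prescribes the winner of every union of precincts from a fixed list of finalists. The matching lower bound allows partial ballots and a fixed tie-breaking order. By contrast, Condorcet methods such as minimax and ranked pairs would need exponentially many candidates. Our elections are extremely close, and we prove that with so few candidates this cannot be avoided.
\end{abstract}

\maketitle

\section{Introduction}

Under instant runoff voting (IRV), a candidate can win in each of two groups of voters and lose when the groups vote together. This is the \emph{reinforcement paradox}, or multiple districts paradox \cite{FB83, Y75}. McCune and Wilson \cite{MW} characterize the three-candidate elections whose ballots can be divided in this way. They regard a division as more serious when it follows geographic lines, and they find divisions along precinct boundaries in nine of 304 American elections (reduced to three candidates where necessary). Among the problems they leave open is to understand the structure of the set of partitions which produce the paradox.

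In this article we show that, for precinct partitions, this set has no structure in general, and we determine up to an additive constant the number of candidates at which all structure is lost. Logarithms are to base 2 throughout, and we write
\[\psi(N)=N-2\log N-\log\log N.\]
An election with $N$ precincts has $2^{N-1}-1$ partitions into two groups of precincts. Given any family of these partitions, we construct an election with at most $\psi(N)+O(1)$ candidates in which the partitions in the family, and no others, produce the paradox. We also prove that with at most $\psi(N)-9$ candidates, only a vanishing proportion of the families can occur. Thus a bounded number of extra candidates takes us from almost no families to all of them, and for large $N$ this happens while there are still fewer candidates than precincts.

Our results draw on three lines of research. The first concerns the paradox itself. Young \cite{Y75} showed that, under mild axioms, scoring rules are the only methods which avoid it. Courtin et al.\ \cite{CMMS10} and Plassmann and Tideman \cite{PT14} estimate how often it arises when two random electorates are merged, and Brandt et al.\ \cite{BMS22} find smallest instances. The work closest to ours is \cite{MW}, together with the recent study of McCune and Voli\'c \cite{MV26}, who search Alaska's 2026 elections for paradoxical geographic partitions. These two papers examine given elections with few candidates. We know of no earlier result describing which sets of partitions are possible.

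The second line consists of theorems which say that many related election outcomes can be prescribed at once. Saari \cite{S89} proved that the plurality rankings of all subsets of the candidates can be chosen independently of one another. Tomlinson et al.\ \cite{TUK} study how freely the IRV winner can vary with the ballot length. We vary the set of voters, and a form of Saari's theorem is our starting point.

The third line is circuit complexity. The use of extra candidates to make IRV carry out a computation is familiar from hardness proofs \cite{BO91, CLPS17}. Our question resembles that of Shannon \cite{Sh49} and Lupanov \cite{L58}, who determined how large a circuit must be in order to compute an arbitrary Boolean function. As in their work, the lower bound comes from counting, and most of the effort goes into a construction which matches it.

Section \ref{prelims} contains definitions and a three-candidate example. Section \ref{results} states the main results and proves the lower bound. Section \ref{plans} shows how to build elections with prescribed winners and gives a simple construction with $N+3$ candidates, which Section \ref{threshold} improves to $\psi(N)+O(1)$. Section \ref{discussion} treats Condorcet methods and elections which are not close, and Section \ref{conclusion} lists open problems.

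\section{Preliminaries}\label{prelims}

A ballot is a linear ranking of some or all of the candidates. For a set $S$ of candidates, the \emph{tally of $c$ at $S$} is the number of ballots on which $c$ is the highest ranked member of $S$. A ballot which ranks no member of $S$ counts for nobody. IRV begins with $S$ equal to the set of all candidates and in each round removes from $S$ the candidate with the smallest tally at $S$. A tie for last place is broken by a fixed ordering of the candidates. We always continue until one candidate remains; stopping as soon as someone has a majority gives the same winner. We write $f(\B)$ for the winner under the ballot set $\B$.

Let $[N]=\{1,\dots,N\}$. A \emph{precinct election} is a list $\B_1,\dots,\B_N$ of nonempty ballot sets over the same candidates. For nonempty $X\subseteq[N]$, let $\B_X$ consist of all ballots cast in the precincts of $X$. The election is \emph{tie-free} if no round of any $\B_X$ has a tie for last place.

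\begin{definition}
The \textbf{winner pattern} of a precinct election is the function $X\mapsto f(\B_X)$ on the nonempty subsets of $[N]$. A partition $\{X,Y\}$ of $[N]$ into two nonempty sets is \textbf{paradoxical} if
\[f(\B_X)=f(\B_Y)\ne f(\B_{[N]}).\]
The set of all paradoxical partitions is the \textbf{paradox family} of the election.
\end{definition}

Three candidates are already enough to make every partition paradoxical.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
1st choice & $A$ & $B$ & $C$\\
2nd choice & $B$ & $A$ & $A$\\
3rd choice & $C$ & $C$ & $B$\\
\hline\hline
Each of $\B_1,\dots,\B_{N-1}$ & 2 & 3 & 4\\
$\B_N$ & $2N-1$ & $5N-5$ & 0
\end{tabular}
\medskip
\caption{An election in which every precinct partition is paradoxical. The nine-ballot precinct is taken from \cite[Section 4]{MW}.}
\label{all_table}
\end{table}

\begin{example}\label{all_example}
Let $N\ge2$ and consider Table \ref{all_table}. In a union of $j\ge1$ of the first $N-1$ precincts, $A$ is eliminated and $B$ defeats $C$ by $5j$ votes to $4j$. In the union of $\B_N$ with $j\ge0$ other precincts, $C$ is eliminated, after which $B$ has $5N-5+3j$ votes and $A$ has $2N-1+6j$. The difference is $3(N-1-j)-1$, which is positive unless $j=N-1$. Thus $B$ wins every union of precincts except the full election, which $A$ wins.
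\end{example}

To obtain other families, we will prescribe the whole winner pattern.

\begin{observation}\label{pattern_obs}
Let $\mathcal P$ be a family of two-part partitions of $[N]$. Put $F(X)=B$ if $X$ is a part of a member of $\mathcal P$, and $F(X)=A$ otherwise. Then $F([N])=A$, and any election with winner pattern $F$ has paradox family $\mathcal P$.
\end{observation}

\section{Necessary and Sufficient Numbers of Candidates}\label{results}

The next two propositions are our main results.

\begin{proposition}\label{upper}
(Construction). For every $k\ge2$ there is a constant $C_k$ with the following property. Let $N\ge2$ and let $F$ be any function from the nonempty subsets of $[N]$ to a set of $k$ candidates. Then $F$ is the winner pattern of a precinct election with at most
\[\min\{N+k+1,\ \psi(N)+C_k\}\]
candidates. The election is tie-free, its ballots are complete, and its precincts have equal size. The distribution of rankings in every precinct can be taken arbitrarily close to uniform.
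\end{proposition}

\begin{proposition}\label{lower}
(Lower Bound). Let $N\ge2$, and allow partial ballots and precincts of any sizes. With a fixed list of $m$ candidates and a fixed tie-breaking order, the number of winner patterns is at most
\begin{equation}\label{count}
\left(e\left(1+\frac{m^2\,2^{N-m}}{N}\right)\right)^{mN2^m}.
\end{equation}
Of the $2^{2^{N-1}-1}$ families of two-part partitions, at most $2^{2^{N-3}}$ are paradox families of elections with at most $\psi(N)-9$ candidates.
\end{proposition}

Let $m^*(N)$ be the least $m$ such that every family is the paradox family of an election with at most $m$ candidates. By Observation \ref{pattern_obs}, the two propositions give
\[\psi(N)-9<m^*(N)\le\psi(N)+C_2.\]
Equivalently, the largest number of precincts on which $m$ candidates can produce every family is $m+2\log m+\log\log m+O(1)$.

We make three remarks before turning to the proofs. First, on any map, the paradoxical partitions can be exactly the partitions into two connected regions, or exactly all the others. With $k=3$ we can assign any two disjoint families to two different losers, a precinct version of the double paradox of \cite{MW}. Second, in these elections the two sides of each partition can have ballot distributions as similar as we like. Third, the bounds have content for small $N$. The Oakland school board election discussed in \cite{MW} has 16 precincts, and so there are $2^{32767}$ families. By (\ref{count}), fewer than $2^{5228}$ of them can occur with three candidates, while all of them occur with at most 19.

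The proof of Proposition \ref{lower} uses a standard bound for hyperplane arrangements.

\begin{lemma}\label{signs}
A list of $H$ affine functions on $\mathbb R^d$, $d\ge1$, takes at most $(e(1+2H/d))^d$ different sign vectors in $\{-,0,+\}^H$.
\end{lemma}

\begin{proof}
Let $s(H,d)$ be the largest possible number, so that $s(0,d)=s(H,0)=1$. The points with a given sign vector form a convex set. A new nonconstant function divides such a set only if its zero hyperplane meets the set, and then into at most three pieces. Hence $s(H,d)\le s(H-1,d)+2s(H-1,d-1)$, and by induction
\[s(H,d)\le\sum_{i=0}^d2^i\binom Hi\le\sum_{i=0}^d\left(\frac{2H}{d}\right)^i\frac{d^i}{i!}\le\left(1+\frac{2H}d\right)^de^d.\qedhere\]
\end{proof}

We apply the lemma to one set of remaining candidates at a time, as Baum and Haussler \cite{BH89} do with the gates of a threshold network. The additional point is that each union of precincts meets only $m$ of these $2^m$ sets.

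\begin{proof}[Proof of Proposition \ref{lower}]
Fix an election. For a set $S$ of at least two candidates, let $\X_S$ be the collection of those $X$ for which $S$ is the set of remaining candidates in some round of $\B_X$. Let $\ell_S\colon\X_S\to S$ record who is eliminated in that round. These maps determine the winner pattern. List the sets $S$ in order of decreasing size. Then $\X_S$ is determined by the maps which precede $\ell_S$.

For $X\in\X_S$, the difference between two tallies at $S$ in $\B_X$ is a linear function of the precinct tallies at $S$, of which there are at most $mN$. The map $\ell_S$ is determined by the signs of at most $m^2|\X_S|/2$ such differences. By Lemma \ref{signs}, once the preceding maps are known there are at most
\[b_S=\bigl(e(1+m|\X_S|/N)\bigr)^{mN}\]
possibilities for $\ell_S$. Put $\X_S=\emptyset$ when $|S|<2$. In every election $\sum_S|\X_S|\le m2^N$. By the AM--GM inequality, the product of $b_S$ over all $2^m$ sets is therefore at most (\ref{count}).

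Now select the maps one at a time, each uniformly at random among those which occur in some election together with the maps already selected. Every list of maps which occurs in an election is selected with probability at least the reciprocal of (\ref{count}). So the number of such lists is at most (\ref{count}).

For the last claim, let $m=\lfloor\psi(N)-9\rfloor\le N$. We may assume $m\ge2$, since otherwise no partition is paradoxical. Adding a candidate who appears on no ballot and loses all ties changes no winner, and renaming candidates changes no paradox family. Hence it suffices to bound (\ref{count}) for this $m$. Put $t=2^{N-m}$, so that $t\ge t_0=2^9N^2\log N$. We have $e(1+Nt)\le t^3$ and $\log t_0\le12\log N$. Since $(\log t)/t$ is decreasing for $t\ge t_0$, the logarithm of (\ref{count}) is at most
\[3N^22^N\,\frac{\log t}{t}\le3N^22^N\,\frac{\log t_0}{t_0}\le\frac{36}{512}\,2^N<2^{N-3}.\qedhere\]
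\end{proof}

\section{Elections with Prescribed Winners}\label{plans}

In this section we reduce Proposition \ref{upper} to a problem which does not mention ballots. We call the $k$ prescribed winners \emph{finalists} and all other candidates \emph{auxiliary}. We identify $X\subseteq[N]$ with its indicator vector $x\in\{0,1\}^N$ and write $|x|=x_1+\dots+x_N$. The idea is that the set of eliminated auxiliary candidates can store information about $x$.

A partition $\Omega_1,\dots,\Omega_s$ of a subset of $\{0,1\}^n$ is \emph{separable} if there are affine functions $g_1,\dots,g_s$ such that $g_j(x)<g_{j'}(x)$ whenever $x\in\Omega_j$ and $j'\ne j$. As these are finitely many strict inequalities, the coefficients may be taken to be integers.

\begin{definition}
Let $F$ be a function from $\Omega\subseteq\{0,1\}^n$ to the finalists. Suppose each input $x\in\Omega$ is assigned a \emph{run}, which is a sequence of distinct auxiliary candidates. We say that $x$ \emph{reaches the state} $T$ if $T$ is the set of terms of an initial segment of its run. The assignment is a \textbf{plan} for $F$ if every state $T$ which is reached has one of the following two types.
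\begin{itemize}
\item \emph{Halting}: all inputs which reach $T$ end their runs there, and $F$ is constant on them.
\item \emph{Branching}: no input ends its run at $T$, and the partition of the inputs which reach $T$ according to the next term of the run is separable.
\end{itemize}
The plan is \textbf{homogeneous} if the separating functions can all be chosen with constant term zero.
\end{definition}

Note that the restriction of a plan to a subset of $\Omega$ is again a plan.

\begin{lemma}\label{realize}
If $F$ has a homogeneous plan on $\{0,1\}^N\setminus\{0\}$ with $a$ auxiliary candidates, then $F$ is the winner pattern of an election with $a+k$ candidates which has the other properties listed in Proposition \ref{upper}.
\end{lemma}

\begin{proof}
Step 1: For each set $S$ of at least two candidates and each $c\in S$ we define a linear function $g_{S,c}$ with integer coefficients. Let $T$ be the set of auxiliary candidates outside $S$.

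Suppose that $T$ is a branching state and $S$ contains all the finalists. Each candidate which follows $T$ in some run is given its separating function. Every other member of $S$ is given $\Lambda|x|$, where the integer $\Lambda$ exceeds all coefficients of the separating functions.

In every other case we give $-|x|$ to one candidate $c_S\in S$ and $0$ to the rest. If $S$ contains exactly one finalist, $c_S$ is auxiliary. If $S$ contains at least two finalists and $T$ is halting, $c_S$ is a finalist other than the value of $F$ at that state. Otherwise $c_S$ is arbitrary.

Fix $x\ne0$. Start with all candidates and repeatedly delete the $c\in S$ which minimizes $g_{S,c}(x)$. The minimizer is unique at every step. The process deletes the run of $x$, then the finalists other than $F(x)$, and then the remaining auxiliary candidates. It leaves $F(x)$.

Step 2: We turn these functions into tallies. This step is a form of Saari's theorem \cite{S89}; we include a proof. Fix a precinct $i$, let $\mathbf e_i$ be the $i$th unit vector, and for the moment allow negative numbers of ballots. We claim that there is an integer combination of complete ballots, with total zero, in which the tally of $c$ at $S$ is
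\begin{equation}\label{target}
|S|\,g_{S,c}(\mathbf e_i)-\sum_{c'\in S}g_{S,c'}(\mathbf e_i)
\end{equation}
whenever $|S|\ge2$ and $c\in S$.

For distinct $c,c'\in S$, add one ballot which lists the candidates outside $S$, then $c$, then $c'$, then the rest of $S$, and subtract the same ballot with $c$ and $c'$ exchanged. This moves one vote from $c'$ to $c$ at $S$. It has no effect at any set which contains a candidate outside $S$. Start from zero and treat the sets $S$ in order of decreasing size. Both the current tallies at $S$ and the targets (\ref{target}) sum to zero, so such moves bring the tallies at $S$ to their targets without disturbing any set treated earlier. This proves the claim.

Step 3: Add $L$ copies of every complete ranking to every precinct. For large $L$ all ballot counts are positive and the precincts have equal size. The distributions tend to uniform as $L$ grows. By linearity, the tally of $c$ at $S$ in $\B_X$ is $|S|\,g_{S,c}(x)$ plus a quantity independent of $c$. Hence IRV follows the process of Step 1, with no ties for last place.
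\end{proof}

The simplest plan writes down the whole input.

\begin{lemma}\label{simple}
Every $F$ on $\{0,1\}^N\setminus\{0\}$ has a homogeneous plan with $N+1$ auxiliary candidates.
\end{lemma}

\begin{proof}
Use candidates $d_1,\dots,d_N$ and $\sigma$. The run of $x$ lists the $d_i$ with $x_i=1$ in increasing order of $i$, followed by $\sigma$. A state containing $\sigma$ is reached by only one input, so it is halting. At any other state, let $j$ be the largest index which has appeared, with $j=0$ at the start. The functions $-(2N+1-i)x_i$ for $d_i$, $i>j$, and $-|x|$ for $\sigma$ separate the inputs, because $1\le|x|\le N$.
\end{proof}

Lemmas \ref{realize} and \ref{simple} prove the bound $N+k+1$ in Proposition \ref{upper}. In particular, every family of partitions occurs with $N+3$ candidates.

\section{Reaching the Threshold}\label{threshold}

With $\psi(N)+O(1)$ candidates, inputs outnumber states by a factor of order $N^2\log N$, so a plan can no longer write down its input. We recover this factor from three sources. An affine function can take arbitrary values on about $N$ inputs (Lemma \ref{blocks}). One test for equality can do the work of about $\log N$ such functions (Lemma \ref{equality}). Finally, a state can be left in about $N$ ways, so that it can serve about $N$ groups of inputs at once (Lemma \ref{lanes}). We allow constant terms until the end of the section.

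\subsection{Tools for the Construction}

A partition is an \emph{interval partition} if there are an affine function $\ell$ and numbers $\theta_1<\dots<\theta_{s-1}$ such that the $j$th part consists of the inputs with $\theta_{j-1}<\ell(x)<\theta_j$. Here $\theta_0=-\infty$ and $\theta_s=\infty$.

\begin{observation}\label{separable}
Every interval partition is separable. If each part of a separable partition is subdivided by a separable partition, then the result is separable.
\end{observation}

For the first statement take $g_j=\sum_{i<j}(\theta_i-\ell)$. For the second, if the $g_j$ separate the parts and the $g_{j,i}$ subdivide part $j$, take $\Lambda g_j+g_{j,i}$ with $\Lambda$ large.

\begin{lemma}\label{record}
Let $\Omega_1,\dots,\Omega_s$ be an interval partition, let $\T$ be a family of at least $s$ subsets of a set $D$ of auxiliary candidates, and let $\sigma\notin D$ be another auxiliary candidate. There are distinct $T_1,\dots,T_s\in\T$ and an assignment of runs in which each $x\in\Omega_j$ runs through $T_j$ and then $\sigma$, and every state reached before $\sigma$ is branching.
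\end{lemma}

\begin{proof}
Order $D\cup\{\sigma\}$, and represent each $T\in\T$ by the word which lists $T$ in increasing order and ends with $\sigma$. Assign the $j$th word in lexicographic order to $\Omega_j$. A state not containing $\sigma$ determines the prefix read so far. The words with this prefix and a given next letter are consecutive. Hence the next letter defines an interval partition of the inputs which reach the state.
\end{proof}

We say that such runs \emph{record} the part $\Omega_j$ in $\T$, and we call $\sigma$ the \emph{marker}. The parts we would like to record are large affinely independent sets, because any real function on such a set extends to an affine function.

\begin{lemma}\label{blocks}
There is an absolute constant $C_0$ such that for all integers $1\le M\le n$, the cube $\{0,1\}^n$ has an interval partition into at most $C_02^n/M$ parts, each of which is affinely independent and has at most $M$ points.
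\end{lemma}

\begin{proof}
For bounded $n$ we can use single points, so assume $n$ is large. Put $t=\lceil\log n\rceil$ and $r=n-t\ge n/2$. By Bertrand's postulate there is a prime $p$ with $300\cdot2^r/r\le p\le1200\cdot2^r/r$.

Step 1: Call a set of $j$ vectors in $\{0,1\}^r$ \emph{rich} if it is linearly independent over $\F_p$ and its span contains a further nonzero vector of $\{0,1\}^r$. We claim that the number of rich $j$-sets is at most
\begin{equation}\label{rich}
\frac{2^{rj}}{j!}\binom rj2^j\left(\frac34\right)^{r-j}.
\end{equation}
This is a crude estimate of the kind proved by Odlyzko \cite{O88}.

Suppose $a\in\F_p^j$ is neither zero nor a standard unit vector. Then at most $\frac34 2^j$ vectors $\rho\in\{0,1\}^j$ satisfy $a\cdot\rho\in\{0,1\}$. Indeed, if $a$ has just one nonzero entry, exactly half of them do. If $a$ has two nonzero entries, say $a_1$ and $a_2$, then $0,a_1,a_2,a_1+a_2$ include at least three different values, as $p$ is odd. So for each choice of the other coordinates of $\rho$, some choice of $(\rho_1,\rho_2)$ fails.

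Now write an ordered rich set as the columns of an $r\times j$ matrix $Q$, and write the further vector as $Qa$. Then $a$ is neither zero nor a standard unit vector. Specify the positions of $j$ independent rows of $Q$, the entries of these rows, and the entries of $Qa$ in these positions. This can be done in at most $\binom rj2^{j^2}2^j$ ways, and it determines $a$. Each of the other $r-j$ rows then has at most $\frac342^j$ possible values. Dividing by $j!$ gives (\ref{rich}).

Step 2: Choose $w\in\F_p^r$ uniformly at random and divide $\{0,1\}^r$ into classes according to the value of $w\cdot x$ in $\F_p$. Call a class \emph{bad} if it is affinely dependent over $\mathbb R$. Fix $x$. The affine map which replaces the $i$th coordinate $\xi_i$ by $1-\xi_i$ whenever $x_i=1$ sends $x$ to $0$. It sends the class of $x$ to $\{0\}\cup Z$, where
\[Z=\{z\in\{0,1\}^r\setminus\{0\}:w'\cdot z=0\}\]
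and $w'$ is obtained from $w$ by changing signs. The vector $w'$ is again uniform. If the class is bad then $Z$ is linearly dependent over $\mathbb R$, hence over $\F_p$, and a maximal $\F_p$-independent subset of $Z$ is rich. A given rich $j$-set lies in $Z$ with probability $p^{-j}$. By (\ref{rich}) and $\binom rj\le r^j/j!$, the class of $x$ is bad with probability at most
\[\left(\frac34\right)^r\sum_{j\ge1}\frac{(r/300)^j(8r/3)^j}{(j!)^2}
\le\left(\frac34\right)^r\sum_{j\ge1}\left(\frac{(r/10)^j}{j!}\right)^2
\le\left(\frac34e^{1/5}\right)^r.\]
Since $\frac34e^{1/5}<0.92$, this is less than $1/n$. We may therefore fix $w$ so that at most $2^r/n$ points lie in bad classes.

Step 3: We use the remaining $t$ coordinates to replace congruences by equations. Regard the entries of $w$ as integers in $[0,p)$. Write a point of $\{0,1\}^n$ as $(x,y)$, where $x\in\{0,1\}^r$ and $y\in[0,2^t)$ is the integer whose binary digits are the last $t$ coordinates. The linear function
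\[\ell_0(x,y)=w\cdot x-py\]
takes integer values strictly between $-p2^t$ and $pr$. It therefore has at most $2p2^t\le4800\cdot2^n/n$ level sets. The projection $(x,y)\mapsto x$ maps each level set injectively into one class. Unless that class is bad, the level set is affinely independent. The level sets which map into bad classes contain at most $2^n/n$ points in total.

Perturb $\ell_0$ slightly to obtain a linear function $\ell$ which is injective on the cube and for which each level set of $\ell_0$ consists of consecutive points. Cut the level sets which map into bad classes into single points. Cut each of the others into as few consecutive pieces of size at most $M$ as possible. The number of parts is at most $4801\cdot2^n/n+2^n/M\le4802\cdot2^n/M$.
\end{proof}

The next lemma is a version of a bound of Pudl\'ak and R\"odl \cite{PR94} on covering a bipartite graph by ``fat matchings,'' now usually called blocky matrices; see also \cite{AY22}. We need it with no restriction on the size of $I$, so we give a proof.

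\begin{lemma}\label{equality}
Let $q=2^b$ with $b\ge1$, let $I$ and $J$ be finite sets with $|J|\le bq^2/2$, and let $R\subseteq I\times J$. There are $q^2$ pairs of functions $\alpha_t\colon I\to\mathbb Z$ and $\beta_t\colon J\to\mathbb Z$ such that $(u,v)\in R$ if and only if $\alpha_t(u)=\beta_t(v)$ for some $t$.
\end{lemma}

\begin{proof}
Index the pairs by the points $t=(t_1,t_2)$ of the plane $\F_q^2$. Divide $J$ into groups $J_\gamma$, $1\le\gamma\le q^2/2$, each of size at most $b$ (possibly empty). Assign slopes $s_\gamma\in\F_q$ so that each slope is used $q/2$ times. Let $\pi_\gamma$ map $\F_q$ onto the subsets of $J_\gamma$. For $v\in J_\gamma$, put $\beta_t(v)=\gamma$ if $v\in\pi_\gamma(t_2-s_\gamma t_1)$, and $\beta_t(v)=0$ otherwise.

Fix $u\in I$. For each $\gamma$ there is a line $L_\gamma$ of slope $s_\gamma$ on which
\[\pi_\gamma(t_2-s_\gamma t_1)=\{v\in J_\gamma:(u,v)\in R\}.\]
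Any $i$ of the indices $\gamma$ involve at least $j=\lceil2i/q\rceil$ slopes, and $j\le q$. Lines of different slopes meet in one point, so the corresponding lines cover at least $jq-\binom j2\ge jq/2\ge i$ points. By Hall's marriage theorem there are distinct points $t(\gamma)\in L_\gamma$. Put $\alpha_{t(\gamma)}(u)=\gamma$, and $\alpha_t(u)=-1$ at all other points $t$. For $v\in J_\gamma$, the equation $\alpha_t(u)=\beta_t(v)$ can hold only at $t=t(\gamma)$, and there it holds exactly when $(u,v)\in R$.
\end{proof}

\begin{lemma}\label{lanes}
Let $E$ be a set of size $2h$. There are injective maps $\varphi_1,\dots,\varphi_h$, defined on the subsets $T\subseteq E$ with $|T|<h$, such that $\varphi_1(T),\dots,\varphi_h(T)$ are distinct and each is obtained from $T$ by adding one element of $E$.
\end{lemma}

\begin{proof}
For $i<h$, consider the inclusion graph between the subsets of size $i$ and those of size $i+1$. The former have degree $2h-i>h$ and the latter have degree $i+1\le h$. By K\H{o}nig's theorem, the edges of a bipartite graph of maximum degree $\Delta$ can be properly colored with $\Delta$ colors. In such a coloring every set $T$ of size $i$ meets every color. Let $\varphi_\delta(T)$ be its neighbor along the edge of color $\delta$.
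\end{proof}

\subsection{The Construction}

In this subsection $k$ is fixed, and implied constants may depend on $k$.

\begin{lemma}\label{affine}
For all sufficiently large $n$, every function $F$ from $\{0,1\}^n$ to the $k$ finalists has a plan with at most $\psi(n)+O(1)$ auxiliary candidates.
\end{lemma}

\begin{proof}
\textbf{Step 1: Candidates and coordinates.} Put $h=\lfloor n/10\rfloor$. Let $q=2^b$ be the largest power of 2 with $kq^2\le\sqrt h$, and put
\[K=kq^2=\Theta(\sqrt n),\qquad M=bq^2/2=\Theta(\sqrt n\log n).\]
Since $n$ is large, $b\ge1$ and $M\le h$.

The auxiliary candidates form four disjoint sets $D_1,D_2,E_1,E_2$, together with four markers. Let $|E_1|=|E_2|=2h$. Let $\T_1$ consist of the subsets of $E_1$ of size $h-K$. Let $\T_2$ consist of the subsets of $E_2$ of size $h-K-3j$ for some $0\le j<K$. By Stirling's formula, $\binom{2h}{h-i}=\Theta(4^h/\sqrt h)$ uniformly for $0\le i\le4\sqrt h$. Hence
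\[|\T_1|=\Theta(4^h/\sqrt n),\qquad|\T_2|=\Theta(4^h).\]

Split the input into five groups of coordinates, $x=(u,v,z_1,z_2,\delta)$. The group $v$ has $h$ coordinates, $z_i$ has $\lfloor\log|\T_i|\rfloor$, and $\delta$ has $\lfloor\log h\rfloor$. We read $z_1$ and $z_2$ as integers in binary, and $\delta$ as one plus a binary integer. Thus all three are affine functions of $x$, and $1\le\delta\le h$. The number of coordinates left for $u$ is
\[n_1=n-5h-\tfrac12\log n+O(1).\]

By Lemma \ref{blocks}, the values of $u$ have an interval partition into at most $C_02^{n_1}/n_1$ affinely independent parts $I$. Likewise, the values of $v$ have one into at most $C_02^h/M$ affinely independent parts $J$, each of size at most $M$. Take
\begin{align*}
|D_1|&=\lceil\log(C_02^{n_1}/n_1)\rceil+2=n-5h-\tfrac32\log n+O(1),\\
|D_2|&=\lceil\log(C_02^h/M)\rceil=h-\tfrac12\log n-\log\log n+O(1).
\end{align*}
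The number of auxiliary candidates is $|D_1|+|D_2|+4h+4=\psi(n)+O(1)$, as required.

Let $\mathcal U$ be the family of subsets of $D_1$ which have even size and omit at least $h$ elements. We claim that $|\mathcal U|\ge2^{|D_1|-2}$. Set one element of $D_1$ aside, choose at most half of the others, and use the element set aside to correct the parity. There are at least $2^{|D_1|-2}$ choices. Each omits at least $h$ elements, because $|D_1|\ge2h+1$ for large $n$.

\textbf{Step 2: Recording.} The run of $x$ begins with four applications of Lemma \ref{record}, each with its own marker. It records the part $I$ containing $u$ in $\mathcal U$, then the part $J$ containing $v$ in the family of all subsets of $D_2$, then the value of $z_1$ in $\T_1$, and then the value of $z_2$ in $\T_2$. The markers in a state show which of the four stages is under way. So every state reached before the fourth marker is branching. The value of $\delta$ is not recorded.

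\textbf{Step 3: Testing.} A \emph{cell} is the set of inputs with given $I,J,z_1,z_2$ and $\delta$. We identify it with $I\times J$. For each cell and each finalist $c$, apply Lemma \ref{equality} to the set of inputs in the cell with $F(x)=c$. This gives the cell $K=kq^2$ pairs $(\alpha_\tau,\beta_\tau)$. Number them so that the finalist $c(\tau)$ to which pair $\tau$ belongs is the same for all cells. Since $I$ and $J$ are affinely independent, there is an affine function $\lambda_\tau$, depending on the cell, which equals $\alpha_\tau(u)-\beta_\tau(v)$ on the cell. For each input $x$ in the cell,
\begin{equation}\label{tests}
\lambda_\tau(x)=0\text{ for some }\tau,\quad\text{and}\quad\lambda_\tau(x)=0\text{ implies }F(x)=c(\tau).
\end{equation}

Fix maps $\varphi_\delta$ as in Lemma \ref{lanes} on each of $E_1$ and $E_2$. Write $T_i$ for the part of the current state which lies in $E_i$. To \emph{advance} $T_i$ is to append the one element of $\varphi_\delta(T_i)\setminus T_i$ to the run. The run of $x$ continues by performing the following test for $\tau=1,2,\dots,K$ in turn.
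\begin{itemize}
\item If $\lambda_\tau(x)<0$, advance $T_1$ and then advance $T_2$.
\item If $\lambda_\tau(x)>0$, advance $T_2$ and then advance $T_1$.
\item If $\lambda_\tau(x)=0$, append the $\delta$th unused member of $D_1$, in a fixed ordering of $D_1$, and end the run.
\end{itemize}
At the start of test $\tau$ we have
\begin{equation}\label{sizes}
|T_2|\le|T_1|=h-K+\tau-1<h,\qquad|T_1|\equiv|T_2|\pmod3,
\end{equation}
and at least $h$ members of $D_1$ are unused. Hence all of these moves are defined. By (\ref{tests}), every run ends with a move of the third kind.

\textbf{Step 4: Verification.} Let $T$ be a state which is reached and contains all four markers. We must show that it is halting or branching. There are three cases, and $T$ alone determines which one applies.

Suppose $|T\cap D_1|$ is odd. Every input which reaches $T$ has just ended its run, at the test $\tau$ determined by $|T_1|$ through (\ref{sizes}). By (\ref{tests}), all of these inputs have $F(x)=c(\tau)$. So $T$ is halting.

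Suppose $|T\cap D_1|$ is even and $|T_1|\not\equiv|T_2|\pmod3$. Every input which reaches $T$ is in the middle of a test. All of them advance $T_2$ next if $|T_1|-|T_2|\equiv1$, and all of them advance $T_1$ next if $|T_1|-|T_2|\equiv2$. By Lemma \ref{lanes}, two of these inputs have the same next candidate exactly when they have the same $\delta$. This is an interval partition, so $T$ is branching.

Finally, suppose $|T\cap D_1|$ is even and $|T_1|\equiv|T_2|\pmod3$. Every input which reaches $T$ is about to begin the test $\tau$ determined by $|T_1|$. We claim that those with a given $\delta$ lie in a single cell. The sets $T\cap D_1$ and $T\cap D_2$ determine $I$ and $J$. The set $T_i$ arose from the record of $z_i$ by $\tau-1$ applications of the injective map $\varphi_\delta$, so $T_i$ and $\delta$ determine $z_i$. This proves the claim.

It follows that the inputs at $T$ with a given $\delta$ all use the same affine function $\lambda_\tau$. Partition the inputs at $T$ by the value of $\delta$, and subdivide each part by the sign of its $\lambda_\tau$. By Observation \ref{separable} the result is separable. The three signs lead to candidates in $E_1$, $E_2$ and $D_1$, and within each of these sets different values of $\delta$ lead to different candidates. So this is the partition according to the next candidate, and $T$ is branching.
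\end{proof}

It remains to remove the constant terms.

\begin{proof}[Proof of Proposition \ref{upper}]
Let $a(N)$ be the least number of auxiliary candidates with which every $F$ on $\{0,1\}^N\setminus\{0\}$ has a homogeneous plan. Let $a'(n)$ be the corresponding number for plans on $\{0,1\}^n$ which need not be homogeneous. We claim that for large $N$,
\begin{equation}\label{recursion}
a(N)\le\max\{a(N-2)+1,\ a'(N-1)+3\}.
\end{equation}

Take as many auxiliary candidates as the right side allows, and name three of them $\sigma_0,\sigma_1,\sigma_2$. Begin the run of $x$ with $\sigma_1$ if $x_1=1$, with $\sigma_2$ if $x_1=0$ and $x_2=1$, and with $\sigma_0$ otherwise. These cases are separated by $-(N+2)x_1$, $-(N+1)x_2$ and $-|x|$.

After $\sigma_0$, follow a homogeneous plan for the last $N-2$ coordinates, using any of the other auxiliary candidates. After $\sigma_j$ with $j\in\{1,2\}$, follow a plan for the restriction of $F$ to the cube $\{x:x_j=1\}$ which uses none of $\sigma_0,\sigma_1,\sigma_2$. This plan becomes homogeneous when each constant term is multiplied by $x_j$. After the first step the three cases have no state in common. We therefore have a homogeneous plan for $F$, which proves (\ref{recursion}).

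For large $N$, Lemma \ref{affine} gives $a'(N-1)+3\le\psi(N)+O(1)$, and $\psi(N-2)+1\le\psi(N)$. For the remaining values of $N$ we have $a(N)\le N+1$ by Lemma \ref{simple}. Induction using (\ref{recursion}) now gives $a(N)\le\psi(N)+O(1)$, and Lemma \ref{realize} completes the proof.
\end{proof}

\section{Discussion}\label{discussion}

In this section we use Lemma \ref{signs} to show that two features of the construction are essential. The method must use more than comparisons of head-to-head margins, and the elections must be close.

\subsection{IRV Versus Condorcet Methods}

McCune and Wilson \cite{MW} also ask how Condorcet methods fare with respect to the paradox. Let $\mu(c,c')$ be the number of voters who prefer $c$ to $c'$ minus the number who prefer $c'$ to $c$. Call a method \emph{margin-ordinal} if its winner is determined by the signs of the margins $\mu(c,c')$ and of their differences. With ties broken by fixed orderings, this class includes the Copeland method and the margin versions of minimax, ranked pairs and the Schulze method.

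\begin{proposition}\label{condorcet}
Let $N\ge2$. If every family of two-part partitions of $[N]$ is a paradox family under a margin-ordinal method on a fixed set of $m$ candidates, then $m\ge2^{N/2}/(4N)$.
\end{proposition}

\begin{proof}
We may assume $m\le2^{N/2}$. The winner pattern is determined by the signs of at most $m^42^N$ linear functions of the $m^2N$ precinct margins. By Lemma \ref{signs}, the logarithm of the number of patterns is at most
\[m^2N\log\bigl(e(1+2m^22^N/N)\bigr)\le m^2N(2N+3)\le4m^2N^2.\]
This must be at least $2^{N-1}-1\ge2^{N-2}$.
\end{proof}

Thus with $m$ candidates these methods can produce every family on at most $(2+o(1))\log m$ precincts, while IRV does so on $(1+o(1))m$. This compares the variety of possible paradoxes under the different methods. It says nothing about how often they occur.

\subsection{Comparison to Empirical Results}

Geographic instances of the paradox are rare in the data of \cite{MV26, MW}. Our results are consistent with this, since the elections of Proposition \ref{upper} are very large and very close. The closeness is necessary. For $0<\epsilon\le1$, call a precinct election \emph{$\epsilon$-decisive} if in every round of every $\B_X$, the eliminated candidate trails each other remaining candidate by at least $\epsilon|\B_X|$ votes.

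\begin{proposition}\label{close}
The $\epsilon$-decisive elections with $N$ precincts and a fixed set of $m\ge2$ candidates have at most $2^{O(N^2+Nm^2(\log m)/\epsilon^2)}$ winner patterns. In particular, if every family is the paradox family of an $\epsilon$-decisive election with at most $N+3$ candidates, then $\epsilon=O(N^22^{-N/2})$.
\end{proposition}

\begin{proof}
Draw $s=\lceil9m/\epsilon^2\rceil$ ballots from a precinct, independently and uniformly at random. By Hoeffding's inequality, the share of $c$ at $S$ in the sample differs from its share in the precinct by $\epsilon/3$ or more with probability at most $2e^{-2m}$. There are $m2^{m-1}$ pairs $(S,c)$, and $m2^me^{-2m}<1$. So each precinct has a sample in which all shares are accurate to within $\epsilon/3$.

Replace each $\B_i$ by such a sample, giving each sampled ballot weight $|\B_i|/s$. Every tally of every $\B_X$ changes by less than $\epsilon|\B_X|/3$, so the winner pattern is unchanged. There are at most $(m+1)^{msN}$ choices for the samples. Given the samples, the pattern is determined by the signs of at most $m^22^{m+N}$ linear functions of the $N$ weights. By Lemma \ref{signs} this leaves $2^{O(N(N+m))}$ possibilities, which proves the first claim.

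Summing over $m\le N+3$ gives at most $2^{O(N^4/\epsilon^2)}$ paradox families. Comparing with $2^{2^{N-1}-1}$ proves the second claim.
\end{proof}

\section{Conclusion}\label{conclusion}

The set of precinct partitions which produce a reinforcement paradox under IRV can be any set at all, and the number of candidates needed to obtain every set on $N$ precincts is $N-2\log N-\log\log N+O(1)$. Any theorem which restricts this set must therefore assume something further, such as fewer candidates or a lower bound on the margins.

Several questions remain. We have not tried to optimize the additive constant, and at realistic values of $N$ the simple bound $N+3$ is the more useful of our two upper bounds. Exact values of $m^*(N)$ for small $N$ would be of interest. Our constant $C_k$ is for a fixed number of finalists, and we do not know the threshold when $k$ grows with $N$. Finally, Example \ref{all_example} and Proposition \ref{lower} show that three candidates can make every partition paradoxical and yet can produce only $2^{O(N^2)}$ different families. A description of those families would be a natural companion to the three-candidate conditions of \cite{MW}.

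\end{document}
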